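# Prediction under latent factor regression: the exact limit of sparse penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest prediction risk that sparse penalized least squares can reach when the response and the features are driven by common latent factors. The penalty is arbitrary, apart from an upper bound $\kappa$ on its curvature within each orthant. The case $\kappa=0$ contains the Lasso, SCAD, MCP and best subset selection, and $\kappa>0$ adds the elastic net.

Our main theorem is a finite sample lower bound with leading constant one, given by an explicit convex program. It allows arbitrary loadings, a growing number of factors, unequal noise variances, and any data-driven choice among exponentially many penalties. A weighted elastic net attains the bound, and for $\kappa=0$ it is a weighted Lasso. Thus non-convexity brings no first-order gain over optimal weighting, and curvature acts exactly as a division of the response noise level by $1+\kappa$. For bounded or Gaussian random loadings we evaluate the bound and show that the ordinary elastic net attains it. In those models, matching principal component regression requires curvature $n^{1/2-o(1)}$.

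## 1 Introduction

We study the prediction of $Y\in\mathbb R$ from $X\in\mathbb R^p$ under the factor regression model

$$Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W. \tag{1}$$

The factor $Z\in\mathbb R^K$ is not observed. The variables $Z,W,\varepsilon$ are independent and centered, with covariances $\Sigma_Z,\Sigma_W,\sigma^2$. The data $(\mathbf X,\mathbf Y)$ are $n$ independent copies of $(X,Y)$. At a new point, the predictor $X_*^\top\alpha$ has mean squared error $\sigma^2+\mathcal E(\alpha)$, with excess risk

$$\mathcal E(\alpha)=\|\Sigma_Z^{1/2}(A^\top\alpha-\beta)\|^2+\alpha^\top\Sigma_W\alpha .$$

Bing, Bunea, Strimas-Mackey and Wegkamp (2020, Corollaries 4 and 6) prove that principal component regression (PCR) satisfies, with high probability,

$$\mathcal E(\hat\alpha_{\rm PCR})\lesssim \frac{K+\log n}{n}\,\sigma^2+\Big(\|\Sigma_W\|_{\rm op}+\frac{\operatorname{tr}\Sigma_W}{n}\Big)\beta^\top(A^\top A)^{-1}\beta. \tag{2}$$

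Their simulations also include the Lasso. They report in their Section 6.1 that it ceases to benefit from additional features, while ridge regression and minimum-norm interpolation approach PCR.

This could be a defect of the $\ell_1$ norm, of its tuning, or of the scaling of the features. We therefore ask a question that covers all three: *what is the smallest risk of a sparse estimator*

$$\hat\alpha\in\arg\min_\alpha\Big\{\frac1{2n}\|\mathbf Y-\mathbf X\alpha\|^2+\operatorname{pen}(\alpha)\Big\} \tag{3}$$

*when the penalty may be designed with full knowledge of the model?*

### 1.1 Contributions and organization

**1. A lower bound for all penalties of bounded curvature.** Section 2 defines a benchmark $\mathcal B(\tau)$, where

$$\tau=\frac{\sigma}{(1+\kappa)\sqrt n}.$$

Theorem 2 shows that no estimator (3) with curvature at most $\kappa$ and at most $n$ nonzero coefficients beats this benchmark, up to an explicit relative error. The penalty need not be convex, separable or continuous.

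**2. The optimal penalty.** Theorem 3 in Section 3 gives a penalty whose risk is $(1+o_P(1))\mathcal B(\tau)$. For $\kappa=0$ the two theorems match whenever $\mathcal B(\tau)$ lies between $\sigma^2K/n$ and $\sigma^2$, with logarithmic margins.

**3. Explicit risks.** Section 4 evaluates the benchmark in three models. Table 1 gives a preview.

| Loadings | PCR, by (2) | Best penalty with $\kappa=0$ |
|---|---|---|
| $K$ equal clusters, $K$ growing | $O((K+\log n)/n)$ | $\sqrt{2K}\big/\sqrt{n\log(p/\sqrt{nK})}$ |
| i.i.d. bounded, $K$ fixed | $O(\log n/n)$ | $\sqrt2\,\lVert\beta\rVert_\nu\big/\sqrt{n\log(p/\sqrt n)}$ |
| i.i.d. Gaussian, $K$ fixed | $O(\log n/n)$ | $2\lVert\beta\rVert_\nu\big/\big(\sqrt n\log(p/\sqrt n)\big)$ |

*Table 1. Excess risks for $\sigma=1$, $\Sigma_W=I_p$ and $n\le p\le n^C$. The last column is exact to first order. The models and the norm $\|\cdot\|_\nu$ are defined in Section 4.*

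The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\alpha\|_0$ for the number of nonzero entries. Throughout, $n\ge3$, $\ell=\log(np)$, and $\xi$ is a standard normal variable with density $\varphi$. The relation $a\sim b$ means $a/b\to1$, in probability when the terms are random. Positive constants $c,C$ may change between occurrences.

## 2 Bounding the risk from below

### 2.1 Preliminaries

**Assumption 1.** In (1), $\beta\neq0$, $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and $W\sim N(0,\Sigma_W)$ with $\Sigma_W=\operatorname{diag}(d_1^2,\dots,d_p^2)$ and all $d_j>0$. The matrix $\Sigma_Z$ is invertible, and $\Sigma_Z^{-1/2}Z$ is sub-Gaussian with a fixed constant $\gamma_z$.

This assumption is in force everywhere. It places no restriction on $A$.

**Definition 1.** Let $\kappa\ge0$, and let $\operatorname{pen}:\mathbb R^p\to(-\infty,\infty]$ be bounded below and finite at $0$. We say that it has *curvature at most $\kappa$* if, on each of the $3^p$ sets where $\operatorname{sign}(\alpha)\in\{-1,0,1\}^p$ is constant, the function

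$$\operatorname{pen}(\alpha)-\tfrac\kappa2\,\alpha^\top\Sigma_W\alpha$$

is either finite and concave, or identically $+\infty$. The class $\mathcal P_\kappa$ consists of the measurable global minimizers (3) for such penalties. The penalty may depend on $\mathbf X$ and on the model parameters, but not on $\mathbf Y$.

The class $\mathcal P_0$ contains the Lasso with any column scaling, SCAD, MCP, and the $\ell_q$ penalties with $q\le1$. It contains every penalty that depends only on the support, such as those of AIC, BIC and best subset selection. Sign constraints are allowed. Adding $\frac\kappa2\alpha^\top\Sigma_W\alpha$ to any of these penalties gives a member of $\mathcal P_\kappa$.

### 2.2 The benchmark

For $t\in\mathbb R$, let

$$m_k(t)=\mathbb E\big[(\xi-t)^k\,1\{\xi>t\}\big],\qquad \gamma(t)=m_1(t)/m_0(t).$$

The function $m_1$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. We can therefore define an even function $\chi$ by

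$$\chi(0)=0,\qquad \chi(\pm m_1(t))=m_2(t).$$

Our benchmark is

$$\mathcal B(\tau)=\min_{\alpha\in\mathbb R^p}\Big\{\|\Sigma_Z^{1/2}(A^\top\alpha-\beta)\|^2+\tau^2\sum_{j=1}^p\chi\Big(\frac{d_j\alpha_j}{\tau}\Big)\Big\}. \tag{4}$$

**Lemma 1.** The function $\chi$ is continuously differentiable and strictly convex, with $\chi'(m_1(t))=2\gamma(t)$. It satisfies $x^2\le\chi(x)\le x^2+1$ and

$$\chi(x)\sim\frac{\sqrt2\,|x|}{\sqrt{\log(1/|x|)}}\qquad\text{as }x\to0. \tag{5}$$

In particular, (4) has a unique minimizer $\alpha^\circ$, and

$$\min_\alpha\mathcal E(\alpha)\le\mathcal B(\tau)\le\min_\alpha\mathcal E(\alpha)+p\tau^2.$$

With $x^2$ in place of $\chi(x)$, (4) is the excess risk of the best linear predictor, which is the benchmark of Bing et al. (2020, Lemma 1). That risk decreases with $p$ because spreading the coefficients reduces their sum of squares. By (5), $\chi$ is almost linear near zero. Spreading the coefficients below the scale $\tau$ therefore gains only a logarithmic factor in (4).

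### 2.3 The main theorem

**Theorem 2.** Let $\hat\alpha_1,\dots,\hat\alpha_M\in\mathcal P_\kappa$, and set

$$N=\frac{\mathcal B(\tau)}{\tau^2},\qquad D=K+\log(nM),\qquad \Delta=\ell^2\sqrt{\frac Nn}+\sqrt{\frac{\ell D}N}.$$

There is a constant $C=C(\gamma_z)$ such that, with probability at least $1-C/n$,

$$\mathcal E(\hat\alpha_i)\ge(1-C\Delta)\,\mathcal B(\tau)\qquad\text{for every } i \text{ with }\|\hat\alpha_i\|_0\le n .$$

The intuition is as follows. The noise in feature $j$ has a chance correlation with the response noise, which after scaling is a standard normal variable $g_j$. Once a coefficient is nonzero, a penalty of bounded curvature cannot stop it from following this correlation: $d_j\hat\alpha_j/\tau$ increases in $g_j$ with slope at least about one. Among such functions of $g_j$ with a given positive mean, $(g_j-t)_+$ has the smallest second moment. The function $\chi$ records that moment.

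**Remark 1 (data-driven selection).** The bound is simultaneous in $i$, so it applies to a candidate chosen by cross-validation, by an information criterion, or by an oracle that knows the risks. In Theorem 5 below, $M$ may be as large as $\exp(n^{1/3})$.

**Remark 2 (the sparsity condition).** For $\kappa=0$, a unique minimizer always has at most $n$ nonzero entries. Otherwise the criterion would be locally concave, and hence locally constant, along a null direction of the active columns.

Some such condition is needed. The minimum-norm interpolator solves (3) with the zero penalty, and for $p\ge n^2$ it achieves the PCR rates of Table 1 (Bing et al., 2020, Corollary 8).

## 3 Analysis of the optimal penalty

### 3.1 A weighted elastic net attains the benchmark

For each $j$ with $\alpha_j^\circ\ne0$, define $t_j$ and $\lambda_j$ by

$$m_1(t_j)=\frac{d_j|\alpha^\circ_j|}{\tau},\qquad \lambda_j=t_j+\frac{\gamma(t_j)}{1+\kappa}.$$

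If $\operatorname{sign}(\alpha_j)\in\{0,\operatorname{sign}(\alpha_j^\circ)\}$ for all $j$, let

$$\operatorname{pen}^\circ(\alpha)=\frac\kappa2\,\alpha^\top\Sigma_W\alpha+\frac\sigma{\sqrt n}\sum_{j:\alpha_j^\circ\neq0}\lambda_jd_j|\alpha_j|,$$

and let $\operatorname{pen}^\circ(\alpha)=\infty$ otherwise. This penalty is convex and has curvature at most $\kappa$. For $\kappa=0$ its weights are $\lambda_j=\varphi(t_j)/m_0(t_j)>0$, so it defines a sign-constrained weighted Lasso.

**Theorem 3.** Let $n\to\infty$, with $\kappa$, $p$ and all model parameters allowed to depend on $n$. Suppose that

$$\frac{\ell^2N}{n}\to0,\qquad \frac{\sigma^2(K+\log n)}{n\,\mathcal B(\tau)}\to0 .$$

Then the estimator (3) with penalty $\operatorname{pen}^\circ$ satisfies $\mathcal E(\hat\alpha)\sim\mathcal B(\tau)$ and $\|\hat\alpha\|_0=O_P(\ell N)=o_P(n)$.

If also $\Delta\to0$, Theorems 2 and 3 identify $\mathcal B(\tau)$ as the optimal risk among sparse members of $\mathcal P_\kappa$. For $\kappa=0$, all the conditions reduce to

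$$\sigma^2\ell D/n\ll\mathcal B(\tau)\ll\sigma^2/\ell^4 .$$

**Remark 3 (scope).** The penalty $\operatorname{pen}^\circ$ depends on the unknown parameters, and its role is to show that Theorem 2 is sharp. Theorem 5 gives models in which only $\sigma$ and the $d_j$ need to be known. Our results do not cover correlated feature noise, non-global local minima, or weights fitted freely to $\mathbf Y$, as in the adaptive Lasso.

### 3.2 Existing results on penalized least squares

Lower bounds of order $n^{-1/2}$ for in-sample prediction are known on specially constructed designs. Dalalyan, Hebiri and Lederer (2017) give one for the Lasso. Zhang, Wainwright and Jordan (2017) give one for some local minimum of each coordinate-separable criterion. For more general designs, Bellec (2018) and Lecué and Shang (2026) prove lower bounds for the Lasso. Celentano and Montanari (2022) bound the risk over a whole class of convex penalties, for i.i.d. Gaussian designs with $p\asymp n$. Theorem 2 concerns global minimizers of possibly non-convex criteria, and has the exact constant for each loading matrix in the range above.

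In factor models, Liao et al. (2023) show that the best linear predictor is dense, and that least squares on the informative features fails when their number is proportional to $n$. Bratsberg, Thoresen and Goeman (2025) give upper bounds for the Lasso, and Hirshberg (2021) does so for constrained least squares with errors in variables.

Zou and Hastie (2005) introduced the elastic net and showed that its quadratic term spreads weight over correlated features. Theorems 2 and 3 give the exact worth of that effect.

Our proof builds on the link between support size and degrees of freedom (Stein, 1981; Zou, Hastie and Tibshirani, 2007). Tibshirani (2015) and Mikkelsen and Hansen (2018) study this link for discontinuous estimators. We use an exponential form, obtained from the classical change of variables for monotone shifts of Gaussian measure (Üstünel and Zakai, 2000). The sharp constant comes from a nonlinear shift, constructed in Lemmas 9 and 10.

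## 4 Explicit risks and comparison with PCR

### 4.1 Clustered features

Our first example is an Essential Regression model, as considered by Bing et al. (2020), in which every variable is pure.

**Corollary 4.** Let $\kappa=0$, $\sigma=1$, $\Sigma_Z=I_K$, $\Sigma_W=I_p$, $A=I_K\otimes\mathbf 1_{p/K}$, and $\beta_k=K^{-1/2}$ for all $k$. If $K\le n^{1-c}$ and $n\le p\le n^C$, then

$$\mathcal B(\tau)\sim\sqrt{\frac{2K}{n\log(p/\sqrt{nK})}}.$$

The conditions of Theorem 3 hold, and $\Delta\to0$ when $\log M\le n^{1/3}$.

Here (2) gives $(K+\log n)/n$. Up to logarithms, the best concave penalty achieves only the square root of the PCR bound.

### 4.2 Random loadings

Let the standardized rows $A_{j\cdot}/d_j$ be drawn independently from a fixed law $\nu$, before the data are generated. We consider two cases.

- **(a)** The support of $\nu$ is compact and spans $\mathbb R^K$. Set $\|\beta\|_\nu=\max\{w^\top\beta:\ |a^\top w|\le1\text{ for all }a\in\operatorname{supp}\nu\}$.
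- **(b)** $\nu=N(0,\Sigma_A)$ with $\Sigma_A$ invertible. Set $\|\beta\|_\nu=(\beta^\top\Sigma_A^{-1}\beta)^{1/2}$.

**Theorem 5.** Fix $K,\beta,\Sigma_Z,\sigma$. Suppose that $1+\kappa\le n^{1/2-c}$, $p\tau\ge n^c$ and $p\le n^C$, and put $L=\log(p\tau)$. Then

$$\mathcal B(\tau)\sim\frac{\sqrt2\,\tau\|\beta\|_\nu}{\sqrt L}\quad\text{in case (a)},\qquad \mathcal B(\tau)\sim\frac{2\tau\|\beta\|_\nu}{L}\quad\text{in case (b)},$$

and $\Delta\to0$ in probability when $\log M\le n^{1/3}$.

Take any fixed $\vartheta>1$ in case (a), and $\vartheta=\sqrt2$ in case (b). The elastic net with

$$\operatorname{pen}(\alpha)=\frac\kappa2\sum_jd_j^2\alpha_j^2+\vartheta\,\sigma\sqrt{\frac{2L}n}\sum_jd_j|\alpha_j|$$

satisfies $\mathcal E(\hat\alpha)\sim\mathcal B(\tau)$ and $\|\hat\alpha\|_0=o_P(n)$.

For $\kappa=0$, no concave penalty improves on the noise-standardized Lasso to first order, even one designed with knowledge of $A$ and $\beta$.

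Suppose now that $p\ge n$ and that the $d_j$ are bounded above and below. Then (2) is $O(\log n/n)$, whereas the benchmark is $1/((1+\kappa)\sqrt n)$ up to logarithms. A sparse estimator (3) thus needs $\kappa\ge n^{1/2-o(1)}$ to match PCR. At fixed $\kappa$, additional features help only through $L$, which agrees with the plateau reported by Bing et al. (2020).

## Appendix A. Main proofs

The standard facts (F1)–(F6) used below are stated in Appendix B.

### A.1 Normalization and concentration

Replace $Z$ by $\Sigma_Z^{-1/2}Z$, $X_j$ by $X_j/d_j$, and $Y$ by $Y/\tau$. This preserves Assumption 1 and the class $\mathcal P_\kappa$, and divides $\mathcal E$ and $\mathcal B$ by $\tau^2$. We may thus assume

$$\Sigma_Z=I_K,\qquad\Sigma_W=I_p,\qquad\tau=1,\qquad \mathcal B(\tau)=N.$$

Let $a_j^\top$ be the rows of $A$. For $S\subset\{1,\dots,p\}$, let $A_S$ contain the rows, and $\mathbf X_S$ the columns, indexed by $S$. Put

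$$\rho=\frac1{1+\kappa},\quad \mathbf G=[\mathbf Z\ \ \mathbf W],\quad e=\rho\boldsymbol\varepsilon,\quad g=\frac{\mathbf W^\top e}{\|e\|},\quad \omega(\alpha)=(A^\top\alpha-\beta,\ \alpha).$$

Then $e$ has law $N(0,nI_n)$ and $g$ has law $N(0,I_p)$. Also $\mathcal E(\alpha)=\|\omega(\alpha)\|^2$ and $\mathbf G\omega(\alpha)=\mathbf X\alpha-\mathbf Z\beta$. Up to an additive constant, $\rho$ times the criterion (3) is

$$\mathcal L(\alpha)=\frac\rho{2n}\|\mathbf G\omega(\alpha)\|^2-\frac1ne^\top\mathbf G\omega(\alpha)+\rho\operatorname{pen}(\alpha).$$

For $\omega=(b,\alpha)\in\mathbb R^K\times\mathbb R^p$, write $|\omega|_*=\sqrt D\|b\|+\sqrt\ell\|\alpha\|_1$.

**Lemma 6.** With probability at least $1-C/n$,

$$\big|\,\|\mathbf G\omega\|-\sqrt n\|\omega\|\,\big|\le C|\omega|_*\quad\text{for all }\omega, \tag{6}$$

$$\big|\|e\|/n-1\big|\le C\sqrt{\log n/n},\qquad\|\mathbf Z^\top e\|\le Cn\sqrt D,\qquad\|g\|_\infty\le C\sqrt\ell. \tag{7}$$

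*Proof.* The set $\{|\omega|_*\le1\}$ has Gaussian complexity at most $C$ and radius at most $(\log n)^{-1/2}$. So (F2) and homogeneity give (6). The bounds (7) are standard sub-Gaussian tail bounds, the second applied conditionally on $e$. ∎

By (7), $|e^\top\mathbf G\omega|\le Cn|\omega|_*$ for all $\omega$. Next, let $\delta_s=C\sqrt{(D+s\ell)/n}$ for a suitable $C$. If $\delta_s\le1/2$, then (6) gives

$$\big|\tfrac1n\langle\mathbf G\omega,\mathbf G\omega'\rangle-\langle\omega,\omega'\rangle\big|\le\delta_s\|\omega\|\|\omega'\| \tag{8}$$

whenever the $\alpha$-parts of $\omega$ and $\omega'$ are supported in a common set of size at most $s$.

### A.2 Proofs for Section 2

**Proof of Lemma 1.** Since $m_1'=-m_0$ and $m_2'=-2m_1$, we have $\chi'(m_1(t))=2\gamma(t)$. By (F1), this derivative increases strictly from $0$ to $\infty$ as $m_1(t)$ does. The inequalities for $\chi$ say that $0\le\operatorname{Var}((\xi-t)_+)\le1$. Finally, (F1) gives $m_2/m_1\sim2/t$ and $\log(1/m_1)\sim t^2/2$ as $t\to\infty$, which is (5). ∎

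We prove Theorem 2 after four lemmas. Condition on $\mathbf G$, regard $\hat\alpha\in\mathcal P_\kappa$ as a function of $e$, and write

$$S=\operatorname{supp}\hat\alpha,\qquad\hat\omega=\omega(\hat\alpha),\qquad f(e)=\mathbf G\hat\omega,\qquad Q=\rho\mathbf X^\top\mathbf X+(1-\rho)nI_p.$$

**Lemma 7.** The map $f$ is monotone. At almost every $e$ it has a symmetric derivative $H\succeq0$, and

$$h^\top Hh\ge2h^\top\mathbf Xx-x^\top Qx\qquad\text{for all }h\in\mathbb R^n\text{ and all }x\text{ supported in }S. \tag{9}$$

*Proof.* The function $\phi(e)=-n\inf_\alpha\mathcal L(\alpha)$ is finite and is a supremum of affine functions of $e$. It is therefore convex, and $f(e)\in\partial\phi(e)$. Monotonicity follows, and (F3) provides $H$.

For small $t$, the vectors $\hat\alpha\pm tx$ have the same signs as $\hat\alpha$. Definition 1 gives

$$\operatorname{pen}(\hat\alpha+tx)+\operatorname{pen}(\hat\alpha-tx)\le2\operatorname{pen}(\hat\alpha)+\kappa t^2\|x\|^2.$$

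Use $\hat\alpha\pm tx$ as competitors at $e\pm th$. Since $\rho\kappa=1-\rho$,

$$\phi(e+th)+\phi(e-th)-2\phi(e)\ge t^2\,(2h^\top\mathbf Xx-x^\top Qx).$$

Divide by $t^2$ and let $t\to0$. ∎

We will twice use the following consequence of (F4). Suppose that $e\mapsto e+V(e)$ is injective on a measurable set $\Omega$. Suppose also that, up to a null set, $\Omega$ splits into finitely many measurable pieces, relative to each of which $V$ is differentiable. The image of these pieces has $N(0,nI_n)$-measure at most one, so

$$\mathbb E\Big[1_\Omega\,|\det(I+V')|\exp\Big(-\frac{e^\top V}n-\frac{\|V\|^2}{2n}\Big)\Big]\le1.$$

By Markov's inequality, outside an event of probability $1/(nM)$,

$$e\in\Omega\quad\Longrightarrow\quad\log|\det(I+V')|\le\frac{e^\top V}n+\frac{\|V\|^2}{2n}+D. \tag{10}$$

Let $s_1=\lfloor c_1n/\ell\rfloor$, with $c_1$ so small that $\delta_{s_1}\le1/2$ whenever $D\le c_1n$.

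**Lemma 8.** If $D\le c_1n$, then with probability at least $1-C/n$ all $M$ estimators satisfy

$$\min(|S|,s_1)\le C\big(\|\hat\omega\|^2+|\hat\omega|_*+|\hat\omega|_*^2/n+D\big).$$

*Proof.* Fix $\mathbf G$ satisfying (6). Choose $S'\subset S$ of size $\min(|S|,s_1)$, and let $P$ project onto the column space of $\mathbf X_{S'}$. By (8), $\|\mathbf Xx\|^2\ge n\|x\|^2/2$ for $x$ supported in $S'$. So $P$ has rank $|S'|$, and $x^\top Qx\le2\|\mathbf Xx\|^2$ for these $x$.

Taking $\mathbf Xx=Ph/2$ in (9) gives $H\succeq P/2$, hence $\det(I+H)\ge(3/2)^{|S'|}$. The map $e+f(e)$ is injective because $f$ is monotone. Apply (10) with $V=f$, bound its right side by (6) and (7), and take a union bound over the estimators. ∎

The next lemma produces the function $\chi$. Let $R=m_0/\varphi$ be the Mills ratio. For $t\in\mathbb R$, define $\psi_t(x)=0$ for $x\le0$, and

$$\psi_t(x)=2\int_0^x\Big(1-\frac{R(t+y)}{R(t)}\Big)dy\qquad\text{for }x>0.$$

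**Lemma 9.** The function $\psi_t$ is continuously differentiable, with $0\le\psi_t'\le2$. There is a function $F_t$ such that

$$x^2-2\gamma(t)x\ \ge\ z\psi_t(x)-\psi_t'(x)+F_t(z)\qquad\text{for all }x,z\in\mathbb R.$$

It satisfies $\mathbb EF_t(\xi)=m_2(t)-2\gamma(t)m_1(t)$ and $|F_t'(z)|\le2(z-t)_+$.

*Proof.* The first claim holds because $R$ is positive and decreasing. The identities $R'(y)=yR(y)-1$ and $1/R(t)=t+\gamma(t)$ give

$$\psi_t''(x)-(x+t)\psi_t'(x)=2\gamma(t)-2x\qquad(x>0).$$

Let $q_z(x)=x^2-2\gamma(t)x-z\psi_t(x)+\psi_t'(x)$. For $x\le0$ we have $q_z(x)\ge0=q_z(0)$. For $x>0$, the last display gives

$$q_z'(x)=(x+t-z)\,\psi_t'(x).$$

Hence $q_z$ is minimized at $(z-t)_+$. Let $F_t(z)$ be the minimum value. Then $F_t'(z)=-\psi_t(z-t)$, which gives the bound on $F_t'$. Gaussian integration by parts gives $\mathbb E[\xi\psi_t(\xi-t)]=\mathbb E\psi_t'(\xi-t)$, which yields the mean. ∎

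For the rest of this subsection, change the signs of features so that $\alpha^\circ\ge0$. Put $u=\beta-A^\top\alpha^\circ$. The first-order condition for (4) and Lemma 1 give

$$\alpha_j^\circ=m_1(t_j),\qquad a_j^\top u=\gamma(t_j),\qquad N=\|u\|^2+\sum_jm_2(t_j). \tag{11}$$

Here $t_j=\infty$ if $\alpha_j^\circ=0$, in which case $m_k(t_j)$, $\gamma(t_j)$, $\psi_{t_j}$ and $F_{t_j}$ are all zero. Write

$$\psi(\alpha)=(\psi_{t_j}(\alpha_j))_{j\le p},\qquad\Psi=\operatorname{diag}\big(\psi_{t_j}'(\hat\alpha_j):j\in S\big).$$

**Lemma 10.** Fix $C_0$ and let $s_0=\lceil C_0\ell N\rceil$. Suppose that $\Delta$ is smaller than a sufficiently small constant. With probability at least $1-C/n$, each of the $M$ estimators with $|S|\le s_0$ and $\mathcal E(\hat\alpha)\le N$ satisfies

$$\operatorname{tr}\Psi-g^\top\psi(\hat\alpha)\le C\Delta N.$$

*Proof.* Fix $\mathbf G$ satisfying (6). Put $\zeta=\sqrt{D/(\ell N)}$ and $\delta=\delta_{2s_0}\le C\ell\sqrt{N/n}$. Both are at most $1/2$. We apply (10) on $\Omega=\{e:|S|\le s_0\}$ to $V(e)=v(\hat\alpha(e))$, where

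$$v(\alpha)=\zeta\big[\mathbf W\psi(\alpha)+5\delta\,\mathbf G\omega(\alpha)\big].$$

*Step 1: injectivity.* Let $\alpha,\alpha'$ be $s_0$-sparse. Put $x=\alpha-\alpha'$, $y=\psi(\alpha)-\psi(\alpha')$ and $\omega_x=(A^\top x,x)$. Then $x^\top y\ge0$ and $\|y\|\le2\|x\|$. By (8),

$$\tfrac1n\langle\mathbf Xx,\mathbf Wy\rangle\ge x^\top y-2\delta\|\omega_x\|^2,\qquad \tfrac1n\|\mathbf Xx\|^2\ge\tfrac12\|\omega_x\|^2.$$

Therefore

$$\langle\mathbf Xx,\,v(\alpha)-v(\alpha')\rangle\ge\zeta n\big(x^\top y+\tfrac\delta2\|x\|^2\big). \tag{12}$$

Suppose that $e+V(e)=e'+V(e')$ for $e,e'\in\Omega$, and let $x=\hat\alpha(e)-\hat\alpha(e')$. Take the inner product with $f(e)-f(e')=\mathbf Xx$. Monotonicity of $f$ and (12) force $x=0$. Then $V(e)=V(e')$, so $e=e'$.

*Step 2: the Jacobian.* Split $\Omega$ into the sets $\Omega_S$ on which the support equals $S$. By (8), $\mathbf X_S$ has full column rank. On $\Omega_S$ we have $\hat\alpha_S=\mathbf X_S^+(f+\mathbf Z\beta)$, where $+$ denotes the pseudoinverse.

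Increments of $f$ within $\Omega_S$ lie in the column space of $\mathbf X_S$. At almost every point of $\Omega_S$, namely at density points where $H$ exists, the range of $H$ lies there too. By symmetry, $H=\mathbf X_SJ\mathbf X_S^\top$ for a symmetric matrix $J$. Maximizing (9) over $x$, and then using (8), gives

$$J\succeq Q_{SS}^{-1}\succeq\frac{(I+A_SA_S^\top)^{-1}}{(1+\delta)n}.$$

Let $v_S'$ be the derivative of $v$ in $\alpha_S$. Relative to $\Omega_S$, we have $V'=v_S'J\mathbf X_S^\top$. Letting $\alpha'\to\alpha$ in (12) shows that the symmetric part of $\mathbf X_S^\top v_S'$ dominates $\zeta n\Psi$. By (F5),

$$\det(I+V')=\det J\,\det(J^{-1}+\mathbf X_S^\top v_S')\ge\det(I+\zeta n\Psi^{1/2}J\Psi^{1/2})\ge\det(I+B),$$

where

$$B=\frac\zeta{1+\delta}\,\Psi^{1/2}(I+A_SA_S^\top)^{-1}\Psi^{1/2}.$$

Since $0\preceq B\preceq2\zeta I$, we have $\log\det(I+B)\ge(1-\zeta)\operatorname{tr}B$. The matrix $I-(I+A_SA_S^\top)^{-1}$ is positive semidefinite with trace at most $K$, and $\Psi\preceq2I$. It follows that

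$$\log\det(I+V')\ge\zeta\big[\operatorname{tr}\Psi-2K-2(\zeta+\delta)s_0\big].$$

*Step 3: conclusion.* If $|S|\le s_0$ and $\|\hat\omega\|^2\le N$, then $|\hat\omega|_*\le C\ell N$. On (7), also $|g^\top\psi(\hat\alpha)|\le C\ell N$. Hence (7) and (8) give

$$\frac{e^\top V}n\le\zeta\big[g^\top\psi(\hat\alpha)+C\delta\ell N\big],\qquad\frac{\|V\|^2}{n}\le C\zeta^2N.$$

Insert these bounds in (10), for all $M$ estimators, and divide by $\zeta$:

$$\operatorname{tr}\Psi-g^\top\psi(\hat\alpha)\le C\big[(\zeta+\delta)\ell N+D/\zeta\big]\le C\Delta N.\qquad∎$$

**Proof of Theorem 2.** We may assume that $\Delta$ is smaller than a sufficiently small constant, since otherwise the claim is trivial. Then $D\le N\le\Delta^2n/\ell^4$. Consider an estimator with $|S|\le n$. If $\mathcal E(\hat\alpha)>N$ there is nothing to prove, so suppose that $\mathcal E(\hat\alpha)\le N$.

We first bound its support. Since $|\hat\omega|_*^2\le(D+\ell|S|)N$, Lemma 8 gives

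$$\min(|S|,s_1)\le C\big(\sqrt{\ell|S|N}+\ell N\big).$$

The right side is at most $C\Delta n/\ell^{3/2}<s_1$. So the minimum equals $|S|$, and $|S|\le C_0\ell N$. Lemma 10 therefore applies.

By convexity, $\|A^\top\hat\alpha-\beta\|^2\ge\|u\|^2-2u^\top A^\top(\hat\alpha-\alpha^\circ)$. Combining this with (11) and Lemma 9,

$$\begin{aligned}\mathcal E(\hat\alpha)&\ge\|u\|^2+\sum_j\big[\hat\alpha_j^2-2\gamma(t_j)\hat\alpha_j+2\gamma(t_j)m_1(t_j)\big]\\&\ge N+\big[g^\top\psi(\hat\alpha)-\operatorname{tr}\Psi\big]+\sum_j\big[F_{t_j}(g_j)-\mathbb EF_{t_j}(g_j)\big].\end{aligned}$$

The first bracket is at least $-C\Delta N$ by Lemma 10.

The last sum does not depend on the estimator. Its gradient in $g$ has norm at most $2\|(g-t)_+\|$, where $t=(t_j)_j$. The variable $\|(g-t)_+\|$ is 1-Lipschitz in $g$ and has second moment at most $N$, so its $L_q$ norm is at most $\sqrt N+C\sqrt q$. Apply (F6) with $q=2\log n$, followed by Markov's inequality. With probability at least $1-1/n$, the sum is at least $-C\sqrt{N\log n}\ge-C\Delta N$. ∎

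### A.3 Proofs for Section 3

We compute the risk of a general weighted elastic net, still in the normalization of A.1. Let $I_j$ be nonempty closed intervals with endpoints $-\infty\le\lambda_j^-\le\lambda_j^+\le\infty$. Let $\pi_j(x)=\sup_{z\in I_j}zx$, and let $\eta_j(z)$ be $z$ minus its projection onto $I_j$. Consider a penalty, bounded below, of the form

$$\rho\operatorname{pen}(\alpha)=\frac{1-\rho}2\|\alpha\|^2+\sum_j\pi_j(\alpha_j).$$

Define $u$ and $r$ by

$$u+\sum_ja_j\,\mathbb E\eta_j(\rho a_j^\top u+\xi)=\beta,\qquad r=\|u\|^2+\sum_j\mathbb E\eta_j^2(\rho a_j^\top u+\xi). \tag{13}$$

The first equation sets the gradient of a strongly convex function to zero, so it has a unique solution.

**Proposition 11.** Take $D=K+\log n$. If $D/(\rho^2r)\to0$ and $\ell^2r/n\to0$, then $\mathcal E(\hat\alpha)\sim r$ and $\|\hat\alpha\|_0=O_P(\ell r)$.

*Proof.* We compare $\mathcal L$ with

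$$\mathcal L_0(\alpha)=\frac\rho2\|A^\top\alpha-\beta\|^2+\frac12\|\alpha\|^2-g^\top\alpha+\sum_j\pi_j(\alpha_j).$$

Let $\tilde\alpha$ minimize $\mathcal L_0$, and put

$$\tilde u=\beta-A^\top\tilde\alpha,\qquad z=g+\rho Au,\qquad w=\rho A(u-\tilde u),\qquad\bar\alpha_j=\eta_j(z_j).$$

The optimality conditions read $\tilde\alpha_j=\eta_j(z_j-w_j)$.

*Step 1: the risk of $\tilde\alpha$.* Let $\Xi=w^\top(\bar\alpha-\mathbb E\bar\alpha)$. Each $\eta_j$ is nondecreasing and 1-Lipschitz, and $A^\top\mathbb E\bar\alpha=\beta-u$. Hence

$$\|\tilde\alpha-\bar\alpha\|^2\le w^\top(\bar\alpha-\tilde\alpha)=\Xi-\rho\|\tilde u-u\|^2. \tag{14}$$

The map $g\mapsto\tilde\alpha$ is continuous and piecewise affine. Where its sign pattern is locally constant with support $S$, the derivative of $\tilde\alpha_S$ in $g_S$ is $(I+\rho A_SA_S^\top)^{-1}$. There $\partial w_j/\partial g_j$ vanishes for $j\notin S$, and for $j\in S$ it is a diagonal entry of $\rho A_SA_S^\top(I+\rho A_SA_S^\top)^{-1}$. These derivatives are nonnegative and sum to at most $K$.

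Both $w_j$ and $g_j-\bar\alpha_j$ are thus nondecreasing in $g_j$. Their covariance, given the other coordinates, is nonnegative. Gaussian integration by parts now gives

$$\mathbb E\,\Xi\le\sum_j\mathbb E[w_jg_j]=\sum_j\mathbb E\frac{\partial w_j}{\partial g_j}\le K.$$

By (14), $\Xi\ge0$. So $\Xi=O_P(K)$, and $\|\omega(\tilde\alpha)-(-u,\bar\alpha)\|^2\le\Xi/\rho=o_P(r)$.

The variable $\|u\|^2+\|\bar\alpha\|^2$ has mean $r$, and variance at most $4r$ by the Gaussian Poincaré inequality. Since $r\to\infty$, we conclude that $\mathcal E(\tilde\alpha)\sim r$.

*Step 2: an $\ell_1$ bound.* Up to an additive constant, $\mathcal L_0$ equals

$$\mathcal L_1(\alpha)=\frac\rho2\|A^\top\alpha-\beta+u\|^2+\sum_j\Big[\frac{\alpha_j^2}2+\pi_j(\alpha_j)-z_j\alpha_j\Big].$$

The function $x^2/2+\pi_j(x)-(z_j-w_j)x$ is minimized at $\tilde\alpha_j$, and its value at $\bar\alpha_j$ is $w_j\bar\alpha_j-\bar\alpha_j^2/2$. With (14), this gives

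$$\mathcal L_1(\tilde\alpha)\le\tfrac\rho2\|\tilde u-u\|^2+w^\top(\bar\alpha-\tilde\alpha)\le\Xi.$$

Completing the square in each coordinate gives $\mathcal L_1(\alpha)\ge\ell^{-1/2}\|\alpha\|_1-U/2$ for all $\alpha$, where

$$U=\sum_j\big[(z_j-\lambda_j^++\ell^{-1/2})_+^2+(\lambda_j^--z_j+\ell^{-1/2})_+^2\big].$$

We have $m_2(t-\ell^{-1/2})\le Cm_2(t)+1/p$ for all $t$. This follows from the derivative bound in (F1) when $t\le3\sqrt\ell$, and from the tail bound otherwise. So $\mathbb EU\le C(r+1)$.

Fix $\epsilon\in(0,1)$, and let $\mathcal C=\{\alpha:\mathcal L_0(\alpha)\le\mathcal L_0(\tilde\alpha)+\epsilon\rho r\}$. Strong convexity and the preceding bounds show that, uniformly on $\mathcal C$,

$$\|\omega(\alpha)-\omega(\tilde\alpha)\|^2\le2\epsilon r,\qquad\|\alpha\|_1=O_P(r\sqrt\ell),\qquad|\omega(\alpha)|_*=O_P(\ell r). \tag{15}$$

*Step 3: comparison.* Writing $\omega=\omega(\alpha)=(b,\alpha)$,

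$$\mathcal L-\mathcal L_0=\frac\rho2\Big(\frac{\|\mathbf G\omega\|^2}n-\|\omega\|^2\Big)-\frac{e^\top\mathbf Zb}n-\Big(\frac{\|e\|}n-1\Big)g^\top\alpha.$$

Use (6), (7), (15) and $\|e\|/n-1=O_P(n^{-1/2})$. Uniformly on $\mathcal C$, the three terms are $o_P(\rho r)$, $O_P(\sqrt{Dr})$ and $O_P(\ell r/\sqrt n)$. The last two are also $o_P(\rho r)$, because $D=o(\rho^2r)$ and $\ell/\sqrt n=o(r^{-1/2})=o(\rho)$.

With probability tending to one, therefore, $\mathcal L(\alpha)>\mathcal L(\tilde\alpha)$ at every point where $\mathcal L_0(\alpha)=\mathcal L_0(\tilde\alpha)+\epsilon\rho r$. If $\hat\alpha\notin\mathcal C$, the segment from $\tilde\alpha$ to $\hat\alpha$ contains such a point, which contradicts the convexity of $\mathcal L$. So $\hat\alpha\in\mathcal C$. As $\epsilon$ is arbitrary, $\mathcal E(\hat\alpha)\sim r$.

Finally, Lemma 8 and (15) give $\min(|S|,s_1)=O_P(\ell r)$. Since $\ell r=o(s_1)$, this is the support bound. ∎

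**Proof of Theorem 3.** Change signs so that $\alpha^\circ\ge0$. The penalty $\operatorname{pen}^\circ$ corresponds to $I_j=(-\infty,\ t_j+\rho\gamma(t_j)]$, with $I_j=\mathbb R$ if $t_j=\infty$. For the vector $u$ in (11),

$$\eta_j(\rho a_j^\top u+\xi)=(\xi-t_j)_+ .$$

So this $u$ solves (13), and $r=N$. The assumptions of the theorem are exactly those of Proposition 11. ∎

### A.4 Proofs for Section 4

**Proof of Corollary 4.** We use the original units, so $\tau=n^{-1/2}$. By convexity, $\alpha^\circ$ is constant on each cluster. Thus

$$\mathcal B(\tau)=K\min_y\Big\{(K^{-1/2}-y)^2+\frac{p\tau^2}K\chi\Big(\frac{Ky}{p\tau}\Big)\Big\}.$$

By (5), the braces equal $O(\tau K^{-1/2})=o(1/K)$ at $y=K^{-1/2}$. The minimizer therefore satisfies $y\sim K^{-1/2}$, and (5) gives the formula. The remaining claims follow from $N\asymp\sqrt{nK/\log n}$. ∎

**Proof of Theorem 5.** Normalize as in A.1, transforming $\nu$ accordingly. Let $\Lambda$ be the normalized value of $\|\beta\|_\nu$, which is the original value divided by $\tau$. The assumptions give

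$$\sqrt n\lesssim\Lambda\lesssim n^{1-c},\qquad p\asymp\Lambda e^L,\qquad L\asymp\log n,\qquad\rho^{-2}\lesssim\Lambda n^{-c}. \tag{16}$$

Let $N_0=\Lambda\sqrt{2/L}$ in case (a), and $N_0=2\Lambda/L$ in case (b).

The stated elastic net has $I_j=[-\lambda,\lambda]$, where $\lambda=\vartheta T$ and $T=\sqrt{2L}$. Put

$$\mu(x)=m_1(\lambda-x)-m_1(\lambda+x),\qquad\Gamma(x)=m_2(\lambda-x)+m_2(\lambda+x).$$

With $v=\rho u$, the equations (13) become

$$\frac v\rho+\sum_ja_j\,\mu(a_j^\top v)=\beta,\qquad r=\frac{\|v\|^2}{\rho^2}+\sum_j\Gamma(a_j^\top v). \tag{17}$$

Since $|\mu(x)|\le m_1(\lambda-|x|)$, we have $\chi(\mu(x))\le\Gamma(x)$. Taking $\alpha_j=\mu(a_j^\top v)$ in (4) shows that $N\le r$.

It suffices to prove $N\ge(1-o_P(1))N_0$ and $r\le(1+o_P(1))N_0$. Indeed, (16) then gives $\Delta\to0$ and the conditions of Proposition 11, which we apply conditionally on $A$.

*Lower bound on $N$.* Let $\chi^*(y)=\sup_x\{2xy-\chi(x)\}$. For any $w\in\mathbb R^K$, the inequality $\|b\|^2\ge-2w^\top b-\|w\|^2$ gives

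$$N\ge2w^\top\beta-\|w\|^2-\sum_j\chi^*(a_j^\top w).$$

By Lemma 1 and $m_1^2\le m_0m_2$, we have $\chi^*(\gamma(t))\le\gamma(t)^2m_0(t)$. Fix a small $\epsilon>0$. As $t\gamma(t)\to1$, for all small $|y|$,

$$\chi^*(y)\le\exp\{-(1-\epsilon)^2/(2y^2)\}.$$

In case (a), take $w=(1-2\epsilon)w_0/T$, where $w_0$ attains the maximum defining $\Lambda$. Each term of the sum is at most $e^{-(1+\epsilon)L}$.

In case (b), take $w=(1-2\epsilon)\Sigma_A^{-1}\beta/(\Lambda L)$. Then $a_j^\top w$ has the law of $(1-2\epsilon)\xi/L$, and $\max_j|a_j^\top w|=o_P(1)$. The identity $\mathbb E\exp\{-y^2/(2\xi^2)\}=e^{-|y|}$ shows that each exponential bound has mean at most $e^{-(1+\epsilon)L}$.

In both cases the sum is $O_P(\Lambda e^{-\epsilon L})=o_P(N_0)$, while $2w^\top\beta=(1-2\epsilon)N_0$ and $\|w\|\to0$. This proves the lower bound.

*Upper bound on $r$ in case (a).* Let $x_j=|a_j^\top v|$ and $\bar x=\max_{a\in\operatorname{supp}\nu}|a^\top v|>0$. The inner product of (17) with $v$ gives

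$$\sum_jx_j\,\mu(x_j)\le\Lambda\bar x. \tag{18}$$

Fix $\epsilon>0$, and cover $\operatorname{supp}\nu$ by finitely many small balls of positive mass. By the law of large numbers, with probability tending to one, at least $c_\epsilon p$ indices have $x_j\ge(1-\epsilon)\bar x$, whatever the value of $v$. As $\mu$ is increasing, (18) gives $\mu((1-\epsilon)\bar x)\le C_\epsilon e^{-L}$.

By (F1), $m_k(yT)=e^{-(y^2+o(1))L}$ for each fixed $y>0$. It follows that $\bar x\le(\vartheta-1+o_P(1))T$. In particular, $\|v\|^2/\rho^2=o_P(N_0)$. Taking norms in (17) then gives $p\,m_1(\lambda-\bar x)\gtrsim\Lambda$, and hence $\lambda-\bar x\le(1+o_P(1))T$. Therefore

$$\lambda-\bar x\sim T,\qquad\bar x\sim(\vartheta-1)T.$$

For $k=1,2$, the terms $m_k(\lambda+x_j)$ sum to $o_P(N_0)$. So do the terms $m_k(\lambda-x_j)$ with $x_j<(1-\epsilon)\bar x$. Over the remaining indices, (18) gives $\sum\mu(x_j)\le\Lambda/(1-\epsilon)$. Using $m_2(t)\le2m_1(t)/t$, we obtain

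$$r\le(1+o_P(1))\frac{2\Lambda}{(1-\epsilon)T}=(1+o_P(1))\frac{N_0}{1-\epsilon}.$$

*Upper bound on $r$ in case (b).* The vector $v$ minimizes the convex function

$$\Phi(v)=\|v\|^2/\rho+\sum_j\Gamma(a_j^\top v)-2v^\top\beta.$$

Let $v_0$ minimize $\mathbb E\Phi$. Put $\varsigma^2=1+v_0^\top\Sigma_Av_0$ and $s=2p\,m_0(\lambda/\varsigma)$. Gaussian integration by parts gives

$$v_0/\rho+s\,\Sigma_Av_0=\beta .$$

If $\varsigma\le\sqrt2-\epsilon$ along a subsequence, then $v_0$ is bounded and $s=o(\Lambda)$, which contradicts this equation. If $\varsigma\ge\sqrt2+\epsilon$, then $s/\Lambda\to\infty$, which contradicts its consequence $s\sqrt{\varsigma^2-1}\le\Lambda$. So $\varsigma\to\sqrt2$ and $s\sim\Lambda$. By (F1),

$$p\,\mathbb E\Gamma(a_1^\top v_0)=2p\varsigma^2m_2(\lambda/\varsigma)\sim 4s/T^2\sim N_0.$$

It remains to pass from $v_0$ to $v$. Consider the sums of $\Gamma(a_j^\top v_0)$, of $a_j\Gamma'(a_j^\top v_0)$ and of $a_ja_j^\top\Gamma''(a_j^\top v_0)$. With $z=a_1^\top v_0+\xi$, Jensen's and Hölder's inequalities bound the second moment of each summand by

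$$C\,\mathbb E\big[(1+\|a_1\|+|z|)^4\,1\{|z|>\lambda\}\big]\le C_\epsilon(s/p)^{1-\epsilon}.$$

Since $p\le n^C$, each sum is within $O_P(\Lambda^{2/3})$ of its mean. In particular, $\|\nabla\Phi(v_0)\|=O_P(\Lambda^{2/3})$. The function $\Gamma''(x)=2\,\mathbb P(|x+\xi|>\lambda)$ is even and increasing in $|x|$, so the third sum has mean at least $2s\Sigma_A$.

We have $\max_j\|a_j\|=O_P(\sqrt L)$. By the derivative bound in (F1), all the numbers $\Gamma(a_j^\top v')$ and $\Gamma''(a_j^\top v')$ vary by a factor $1+o_P(1)$ over the ball $\|v'-v_0\|\le\Lambda^{-1/4}$. On its boundary, with probability tending to one,

$$\Phi(v')-\Phi(v_0)\ge c\Lambda^{1/2}-O_P(\Lambda^{5/12})>0.$$

So $v$ lies in the ball, and (16) and (17) give $r\sim N_0$. ∎

## Appendix B. Auxiliary results

**(F1) Gaussian tails.** The formula $m_k(t)=\varphi(t)\int_0^\infty x^ke^{-tx-x^2/2}dx$ gives the following.

- The functions $R$ and $\gamma$ are strictly decreasing, since $-\gamma'$ is a variance.
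- As $t\to\infty$, $m_k(t)\sim k!\,\varphi(t)/t^{k+1}$.
- For $t\ge0$ and $k\le2$, $m_k(t)\le e^{-t^2/2}$.

Integration by parts gives $m_1=\varphi-tm_0$ and $m_3=2m_1-tm_2$. Hence $1/R=t+\gamma$, and $m_2\le2m_1/t$ for $t>0$. Finally, $-m_0'/m_0=1/R$ and $-m_2'/m_2\le2/\gamma$, so

$$|(\log m_k)'(t)|\le C(1+t_+)\qquad\text{for }k=0,2.$$

**(F2) Matrix deviation** (Liaw et al., 2017). Let $\mathbf G$ have $n$ independent isotropic sub-Gaussian rows, let $\mathcal T$ be bounded, and let $g$ be standard Gaussian. With probability at least $1-2e^{-x}$,

$$\sup_{\omega\in\mathcal T}\big|\|\mathbf G\omega\|-\sqrt n\|\omega\|\big|\le C\Big(\mathbb E\sup_{\omega\in\mathcal T}|g^\top\omega|+\sqrt x\,\sup_{\omega\in\mathcal T}\|\omega\|\Big),$$

where $C$ depends only on the sub-Gaussian constant.

**(F3) Alexandrov's theorem** (Villani, 2009, Theorem 14.25). Let $\phi:\mathbb R^n\to\mathbb R$ be convex. At almost every $e$ it has a second-order Taylor expansion with a symmetric Hessian $H\succeq0$. At such a point, the elements of $\partial\phi(e+h)$ equal $\nabla\phi(e)+Hh+o(\|h\|)$, uniformly.

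**(F4) Change of variables** (Fremlin, 2001, 263D). Let $\Omega\subset\mathbb R^n$ be measurable, and let $\Theta:\Omega\to\mathbb R^n$ be injective and differentiable relative to $\Omega$. For measurable $q\ge0$,

$$\int_\Omega q(\Theta(e))\,|\det\Theta'(e)|\,de=\int_{\Theta(\Omega)}q.$$

**(F5) The Ostrowski–Taussky inequality.** If a real matrix has positive definite symmetric part $P$, its determinant is at least $\det P$. Indeed, the matrix equals $P^{1/2}(I+E)P^{1/2}$ with $E$ skew-symmetric, and $\det(I+E)\ge1$.

**(F6) Gaussian moments** (Pisier, 1986, Theorem 2.2). If $g$ is standard Gaussian, $F$ is locally Lipschitz and $q\ge2$, then

$$\|F(g)-\mathbb EF(g)\|_{L_q}\le C\sqrt q\;\big\|\,\|\nabla F(g)\|\,\big\|_{L_q}.$$
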